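Claude

*Autonomous unpublished manuscript*

UDC 519.2

*MATHEMATICS*

# TIME AND MEMORY IN RESTART SEARCH FOR A GLOBAL MINIMUM IN HILBERT SPACE

**Abstract.** A counter with $N$ states observes a functional with noise at one point and decides when to abandon that point for a random new one. It must come within $\varepsilon$ of a level that a random point attains with probability $e^{-L}$. Suppose that the observations are logistic bits, $\varepsilon\to0$ and $L\gg\ln(1/\varepsilon)$. For $L/\varepsilon\le N\ll L/\varepsilon^2$ we prove that the search time $T$ satisfies $N\ln T\ge(1-o(1))(L/\varepsilon)^2$. The constant 1 is attained near every integer multiple of $L/\varepsilon$, and throughout the range $L/\varepsilon\ll N\ll L/\varepsilon^2$. For processes that may also scan $K=e^L$ listed points in one direction between restarts, and $N\sim\gamma L/\varepsilon$ with $\gamma>1$, the least time satisfies $\ln T\sim L/(\varepsilon U(\gamma-1))$, where $U$ is the renewal function of the uniform distribution. For these processes and $K\ge\varepsilon^{-5}$, the product bound holds up to a constant under any observation law whose log-density has two bounded derivatives in the parameter.

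**1°.** Let $f$ be a measurable functional on a separable Hilbert space $H$, with values in $[0,1]$ and with any number of local minima. Call $\theta=1-f(x)$ the *height* of the point $x$. An observation at $x$ is a fresh random bit with

$$\mathsf P(1)=e^\theta/(1+e^\theta). \tag{1}$$

This is the indicator of the event $f(x)+y<1$, where the error $y$ is logistic. Other error laws are treated in Theorem 3.

Vaisbord and Yudin <sup>(1)</sup> sought the global minimum with a counter that performs a random walk on $N$ states, driven by the observations. When the counter reaches its lowest state, the search jumps to a random point. They showed that with enough states and enough time the search is probably near the minimum, but they estimated neither quantity. They also observed that many other counters would serve, and suggested using this freedom to make the search faster.

In the present note we determine how much acceleration is possible. With memory of the least possible order, every counter is exponentially slow. Polynomial time requires a further factor of order $1/\varepsilon$ in the number of states. Between these extremes, memory and the logarithm of time are inversely proportional.

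The procedure of <sup>(1)</sup> also performs a local descent between jumps. We study the counter and leave the descent out. Equivalently, we treat the descent as instantaneous and read $f(x)$ as the value at the local minimum reached from $x$.

Such counters go back to Tsetlin <sup>(2)</sup>. Cover and Hellman <sup>(3)</sup> found the best limiting performance of $N$ states in the two-armed bandit problem, with time unrestricted. Leighton and Rivest <sup>(4)</sup> used the tree theorem for Markov chains to bound the accuracy of finite-state estimates. Owen and Horowitz <sup>(5)</sup> used it to bound the sensitivity of a chain by its size. Bounds of this kind do not involve time. Our lower bounds come from the second derivative of the tree polynomial, which a time limit forces to be large.

Search without recall, with no bound on the number of states, is studied in <sup>(6)</sup>. The small-space bandit algorithms of <sup>(7, 8)</sup> keep an earlier candidate, and their memory is measured in words or stored arms. The survey <sup>(9)</sup> notes that its authors know no nontrivial problem whose sample–memory curve has been completely determined. Theorem 2 gives such a curve on the logarithmic scale of time, for one class of processes and for memory of the minimal order.

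**2°.** Fix a nonatomic probability measure $\mu$ on $H$. A *restart process* is a sequence $(X_n,\eta_n)$ with $X_n\in H$, $\eta_n\in\{1,\dots,N\}$ and $X_1\sim\mu$. At time $n$ one observation is made at $X_n$. The next state $\eta_{n+1}$ and a decision whether to jump are then drawn from an arbitrary law depending only on $\eta_n$ and the observation. After a jump, $X_{n+1}$ is drawn independently from $\mu$. Otherwise $X_{n+1}=X_n$. The law of $\eta_1$ is part of the design, and memory may be carried across jumps.

Let $\alpha=e^{-L}$. The process *solves the problem in time* $T$ if, for every $f$ and every $c$ with $\mu\{f\le c\}\ge\alpha$,

$$\mathsf P\{f(X_n)<c+\varepsilon\}\ge1-\varepsilon\qquad\text{for all }n\ge T. \tag{2}$$

Let $T(N)$ be the least such time over all restart processes with $N$ states. Put $\sigma=L/\varepsilon$. Asymptotic statements refer to the limit

$$\varepsilon\to0,\qquad L/\ln(1/\varepsilon)\to\infty, \tag{3}$$

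in which $\ln(\sigma/\varepsilon)=o(L)$.

This limit is the natural one in infinite dimension. If $f$ has a bounded second derivative, it is within $\varepsilon$ of its minimum on a ball of radius of order $\sqrt\varepsilon$ about a minimizer, and one takes $\alpha$ to be the measure of that ball. For a Gaussian $\mu$ with infinite-dimensional support, this measure decreases faster than every power of $\varepsilon$.

**Theorem 1.** *Assume (1) and (3).*

*a) If $N<\sigma$, then $T(N)=\infty$.*

*b) If $\sigma\le N=o(\sigma/\varepsilon)$, then*

$$N\ln T(N)\ge(1-o(1))\,\sigma^2 .$$

*c) For every integer $m$ with $1\le m=O(1/\varepsilon)$, some restart process with $(1+o(1))m\sigma$ states solves the problem in a time $T$ with $\ln T\le(1+o(1))(L+\sigma/m)$.*

In particular,

$$\ln T(N)\sim\frac{L^2}{\varepsilon^2N}\qquad\text{when } L/\varepsilon\ll N\ll L/\varepsilon^2 .$$

Time polynomial in $1/\alpha$ is possible exactly when $N$ is at least of order $L/\varepsilon^2$.

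Next we allow the rules to depend on the position. Let $x_1,\dots,x_K\in H$ be given, and put $L=\ln K$. A *one-way process* has states $(i,a)$, $1\le a\le N$, and in state $(i,a)$ it observes $x_i$. Its transitions are of two kinds:

- a step to a state $(j,a')$ with $j\ge i$;
- a *restart*, in which the next state is drawn from one of $N$ fixed laws $\rho_1,\dots,\rho_N$.

The probabilities of the steps and of the $N$ restarts depend arbitrarily on $(i,a)$ and the observation. The initial law $\rho_0$ is arbitrary. This class contains restart processes with $\mu$ uniform on the list, and automata that go through the points cyclically.

For one-way processes we require (2) with $c=\min_if(x_i)$, and denote the least time by $T_1(N)$. Let $U$ be the renewal function of the uniform distribution on $[0,1]$:

$$U(x)=0\quad(x<0),\qquad U(x)=1+\int_0^1U(x-r)\,dr\quad(x\ge0). \tag{4}$$

**Theorem 2.** *Assume (1) and (3), and let $N/\sigma\to\gamma\in(1,\infty)$. Then*

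$$\ln T_1(N)\sim\frac{\sigma}{U(\gamma-1)} .$$

Thus $\ln T_1\sim\sigma e^{1-\gamma}$ for $1<\gamma\le2$. Since $U(x)\sim2x$, for large $\gamma$ the ability to scan halves the constant of Theorem 1.

**Theorem 3.** *In place of (1), let an observation at height $\theta\in[0,1]$ have a positive density $q(z\mid\theta)$ with respect to a fixed measure, where $|\partial_\theta\ln q|\le\beta$ and $|\partial^2_\theta\ln q|\le\beta$. Let $\varepsilon\le1/8$ and $K\ge\varepsilon^{-5}$. Then every one-way process that solves the problem in time $T$ satisfies*

$$N\ln(2T)\ge c(\beta)\,(\ln K)^2/\varepsilon^2,\qquad c(\beta)>0 .$$

This covers observation of the full value $f(x)+y$ with a logistic, Cauchy or Student error.

**3°.** We begin with part c) of Theorem 1. For $t\in[0,1]$, the *sieve* $S(\ell,t)$ is a walk on $1,\dots,\ell$ started at 1. It moves down on the bit 0. On the bit 1 it moves up with probability $e^{-t}$ and otherwise stays. The point *passes* if the walk reaches $\ell+1$ before 0.

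By the ruin formula, a point of height $\theta$ passes with probability $A=\big(\sum_{k=0}^\ell e^{k(t-\theta)}\big)^{-1}$. This increases with $\theta$, decreases with $t$, and satisfies

$$(\ell+1)^{-1}e^{-\ell(t-\theta)_+}\le A\le e^{-\ell(t-\theta)_+}. \tag{5}$$

The mean duration is at most $4(\ell+1)^2$.

Let $\ell$ be the least integer with $\ell\varepsilon\ge L+\ln(3(\ell+1)/\varepsilon)$, so that $\ell\sim\sigma$. Put

$$p=\alpha e^{-\ell/m}/(\ell+1),\qquad p'=\varepsilon p/3 .$$

Start with $j=m$ and apply $S(\ell,j/m)$ to the current point. If it passes, stay there forever. If it fails, jump; if also $j>1$, lower $j$ by one with probability $p'$. Then repeat. The process has $m\ell+1$ states. The idea of speeding up exponential rejection sampling by locating the best level also appears in <sup>(10)</sup>.

Let $\mu\{\theta\ge\theta_0\}\ge\alpha$, where we may assume $\theta_0\in[0,1]$. Call a point bad if its height is at most $\theta_0-\varepsilon$. Let $j_0$ be the least $j\ge1$ with $j/m\ge\theta_0$.

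For $j\ge j_0$, (5) shows that a point which passes is bad with conditional probability at most $(\ell+1)e^{-\ell\varepsilon}/\alpha\le\varepsilon/3$. For $j\le j_0$, a random point passes with probability at least $p$. Hence $j$ falls below $j_0$ with probability at most $p'/p=\varepsilon/3$, and the mean number of points tried is at most $m/p'$.

By Markov's inequality, some point has passed by the time $12(\ell+1)^2m/(\varepsilon p')$, except with probability $\varepsilon/3$. The logarithm of this time is $L+\ell/m+o(L)$, which proves c).

**4°.** The lower bounds use three tools.

*Random stopping.* Suppose that a process solves the problem in time $T$, with $\varepsilon\le1/8$. Choose $\lambda=e^{-\Theta}\le1/(8T)$, and stop the process independently with probability $\lambda$ at each time. The mean lifetime is $e^\Theta$. The final point satisfies the inequality inside (2) with probability at least $(7/8)^2>3/4$.

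*Forests.* We use the all-minors matrix-tree theorem <sup>(11)</sup> in the following form. Let $M$ be a substochastic matrix whose exit probabilities $1-\sum_bM_{ab}$ are positive. Then $\det(I-M)$ is a sum of products, indexed by forests, containing one factor from each row. Each factor is an off-diagonal entry or the exit probability of that row. The quantity $\det(I-M)\,[(I-M)^{-1}]_{ab}$ is a sum of similar products with row $b$ omitted.

Under (1), any transition probability multiplied by $1+e^\theta$ has the form $c_0+c_1e^\theta$ with $c_0,c_1\ge0$. So for $N$ rows these sums, multiplied by $(1+e^\theta)^N$, are polynomials in $e^\theta$ of degree at most $N$ with nonnegative coefficients. The logarithm of a nonzero polynomial of this kind is convex on $\mathbb R$, with derivative in $[0,N]$.

*Curvature.* For a differentiable convex function $G$, put

$$B_G(\theta,v)=G(\theta+v)-G(\theta)-vG'(\theta).$$

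This is the integral of $|\theta+v-t|\,dG'(t)$ between $\theta$ and $\theta+v$. Suppose that $v(\theta)$ has constant sign, that $|v(\theta)|\le d$, and that $\theta$ and $\theta+v(\theta)$ stay in an interval on which $G'$ increases by at most $R$. Then Fubini's theorem gives

$$\int B_G(\theta,v(\theta))\,d\theta\le Rd^2/2. \tag{6}$$

**Lemma 1.** *Let $G$ and $\ln h+G$ be convex, let $0<h\le1$, and suppose that $h(\theta+\varepsilon)\ge e^{\sigma'\varepsilon}h(\theta)$ with $\sigma'>0$. Then the chord of $\ln h+G$ over $[\theta,\theta+\varepsilon]$ has slope at least $G'(\theta)+\sigma'$, and*

$$\ln h(\theta+v)\ge\ln h(\theta+\varepsilon)+\sigma'(v-\varepsilon)-B_G(\theta,v)\qquad(v\ge\varepsilon), \tag{7}$$

$$-\ln h(\theta+\varepsilon)\ge\sigma'(v-\varepsilon)-B_G(\theta,v)\qquad(v\ge0). \tag{8}$$

*Proof.* The first assertion follows from $G(\theta+\varepsilon)\ge G(\theta)+\varepsilon G'(\theta)$. To the right of $\theta+\varepsilon$, the convex function $\ln h+G$ grows at least with this slope. Using the same inequality for $G$ once more gives (7). Since $h\le1$, (8) follows from (7) when $v\ge\varepsilon$, and it is trivial otherwise. ∎

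**5°.** We prove parts a) and b) of Theorem 1. Stop the process as in 4°, and call its stay at one point between jumps a *visit*.

Let $P(\theta)$ and $J(\theta)$ be the matrices of the counter's transitions at height $\theta$, without and with a jump. Both include the factor $1-\lambda$, and both are defined for all real $\theta$. The matrix $Q=(I-P)^{-1}J$ carries the state at the start of one visit to the state at the start of the next. With $\iota$ the law of $\eta_1$, put

$$h_a(\theta)=\lambda\sum_b[(I-P)^{-1}]_{ab},\qquad \nu(\theta)=\iota(I-Q)^{-1}=\iota+\iota(I-P-J)^{-1}J .$$

Here $h_a$ is the probability that a visit begun in state $a$ is the last one. The component $\nu_a$ is the mean number of visits begun in state $a$ when all points have height $\theta$. Therefore

$$\lambda\le h_a\le1,\qquad \nu_a\le e^\Theta,\qquad \nu_ah_a\le1. \tag{9}$$

Define

$$G=\ln\big[(1+e^\theta)^N\det(I-P)\big],\qquad \Gamma=\ln\big[(1+e^\theta)^N\det(I-P-J)\big].$$

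By 4°, the functions $G$, $\Gamma$, $\ln h_a+G$ and, unless $\nu_a\equiv0$, $\ln\nu_a+\Gamma$ are convex with derivatives in $[0,N]$. It is essential that $G$ and $\Gamma$ do not depend on $a$.

The plan is as follows. At every height some $\ln h_a$ must rise with slope $\sigma$. Since $h_a$ is bounded, $G$ must bend just to the right. The corresponding $\ln\nu_a$ must fall with slope about $\sigma$, so $\Gamma$ must bend just to the left. Each effect contributes half of the constant.

*Two levels.* Fix $\theta\in[0,1-\varepsilon]$. Let a random point have height $\theta$ or $\theta'$, with odds $1:s$. The mean numbers of visits are then

$$\nu(\theta',s)=\iota(I-Q_s)^{-1},\qquad Q_s=\frac{Q(\theta)+sQ(\theta')}{1+s}.$$

Put $s_*=\alpha/(1-\alpha)$ and $\nu^*=\nu(\theta+\varepsilon,s_*)$. For this functional the process must stop on the higher level with probability at least $3/4$. Thus

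$$\alpha\sum_a\nu_a^*h_a(\theta+\varepsilon)\ge\tfrac34,\qquad(1-\alpha)\sum_a\nu_a^*h_a(\theta)\le\tfrac14 .$$

Since $\alpha\le1/2$, we get $\sum_a\nu_a^*[\alpha h_a(\theta+\varepsilon)-h_a(\theta)]\ge1/4$. So there is a state $a=a(\theta)$ with

$$h_a(\theta+\varepsilon)\ge e^Lh_a(\theta),\qquad \nu_a^*h_a(\theta+\varepsilon)\ge1/(4N\alpha). \tag{10}$$

Lemma 1 now gives

$$G'(\theta)\le N-\sigma\qquad(0\le\theta\le1-\varepsilon). \tag{11}$$

As $G'\ge0$, this proves a).

For b), put $\Delta=\sigma/N\le1$, so that $\varepsilon/\Delta\to0$. Suppose that $\ln T\le(1-2\delta)\sigma\Delta$ along some sequence, with $\delta>0$ fixed. We may take $\Theta=(1-\delta)\sigma\Delta$. Then $L=o(\Theta)$ and $\ln N=o(L)$. In particular $4N\alpha\le1$, so (10) gives $\nu_a^*h_a(\theta+\varepsilon)\ge1$.

*Removing the higher level.* Although points of the higher level are rare, they are visited many times and can influence the memory. We must therefore compare $\nu^*_a$ with $\nu_a(\theta)$.

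Consider the chain on the $2N$ pairs (state, level). Its matrix is $\mathbf M=\mathbf P+\mathbf J\mathbf R$, where

$$\mathbf P=\begin{pmatrix}P(\theta)&0\\0&P(\theta')\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}J(\theta)\\J(\theta')\end{pmatrix},\qquad \mathbf R=\frac{(I,\;sI)}{1+s}.$$

We have

$$\det(I-\mathbf M)=\det(I-P(\theta))\det(I-P(\theta'))\det(I-Q_s),$$

$$\nu(\theta',s)=\iota+\iota\mathbf R(I-\mathbf M)^{-1}\mathbf J .$$

Put $Y=\det(I-Q_s)/\det(I-Q(\theta))$. The forest expansion shows that, for fixed $\theta$,

$$\Phi(\theta',s)=(1+s)^{2N}\,\nu_a(\theta',s)\,Y\,e^{G(\theta')}$$

is a polynomial in $e^{\theta'}$ and $s$ with nonnegative coefficients. Hence $\ln\Phi$ is jointly convex in $(\theta',\ln s)$.

Let $s_0=1/(2N)$. Define $\rho$ by $s_*=s_0\lambda^\rho$, and put $d=\varepsilon/\rho$. Then $\rho\Theta\le L$ and $\rho\Theta\sim L$, so $\rho\to0$ and $d=O(\Delta)$. We estimate $\Phi$ at three points.

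- At $(\theta,s_0)$ we have $Y=1$, so $\Phi\le e^{1+G(\theta)}\nu_a(\theta)$.
- At $(\theta+d,\lambda s_0)$, use the maximum row-sum norm. We have $\|(I-Q(\theta))^{-1}\|\le1/\lambda$ and $\|Q_s-Q(\theta)\|\le2s$. Hence $Y\le(1+2s/\lambda)^N\le e$, and $\Phi\le e^{2+\Theta+G(\theta+d)}$.
- At $(\theta+\varepsilon,s_*)$, every entry and exit probability of $Q_s$ is at least $(1+s)^{-1}$ times the corresponding one of $Q(\theta)$. The forest expansion gives $Y\ge(1+s)^{-N}$, so $\Phi\ge\nu_a^*e^{G(\theta+\varepsilon)}$.

In the coordinates $(\theta',\ln s)$, the third point is the combination of the first two with weights $1-\rho$ and $\rho$. Convexity, together with $G(\theta+\varepsilon)\ge G(\theta)+\varepsilon G'(\theta)$, gives

$$\ln\nu_a^*\le(1-\rho)\ln\nu_a(\theta)+2+L+\rho B_G(\theta,d).$$

Since $\ln\nu_a^*\ge-\ln h_a(\theta+\varepsilon)\ge0$ and $\rho\le1/2$, it follows that

$$\ln\nu_a(\theta)\ge-\ln h_a(\theta+\varepsilon)-E(\theta),\qquad E(\theta)=2\big(2+L+\rho B_G(\theta,d)\big). \tag{12}$$

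By (6), $\int_0^1E\,d\theta=O(L+\varepsilon Nd)=O(L)$.

*The slope of $\nu_a$.* Put $w=\sqrt{\varepsilon\Delta}\ge\varepsilon$. Apply $\nu_ah_a\le1$ at $\theta+w$, then (7), then (12). This gives

$$\ln\nu_a(\theta+w)\le\ln\nu_a(\theta)-\sigma w+L+E(\theta)+B_G(\theta,w).$$

Hence the convex function $V=\ln\nu_a+\Gamma$ satisfies

$$0\le V'(\theta)\le\Gamma'(\theta)-\sigma+\kappa(\theta), \tag{13}$$

where

$$\kappa(\theta)=\frac{L+E(\theta)+B_G(\theta,w)+B_\Gamma(\theta,w)}{w}.$$

By (6), $\int_0^1\kappa\,d\theta=O(L/w+Nw)=O(\sigma\sqrt{\varepsilon/\Delta})=o(\sigma)$.

For $u\ge0$, the inequality $V(\theta-u)\ge V(\theta)-uV'(\theta)$ and (9) give

$$\Theta\ge\ln\nu_a(\theta-u)\ge\ln\nu_a(\theta)+(\sigma-\kappa(\theta))u-B_\Gamma(\theta,-u).$$

Insert (12) and (8). For all $u,v\ge0$ we obtain

$$\Theta\ge\sigma(u+v)-B_G(\theta,v)-B_\Gamma(\theta,-u)-L-E(\theta)-u\kappa(\theta). \tag{14}$$

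The state $a$ no longer appears.

*Averaging.* Since $\int_0^1\kappa=o(\sigma)$, there is a $\theta_0=o(1)$ with $\kappa(\theta_0)=o(\sigma)$. The interval $[\theta_0,1-\varepsilon]$ has length $b=1-o(1)$. On it, $G'$ increases by at most $N-\sigma$, by (11). Also $\Gamma'$ increases by at most $N-\sigma+o(\sigma)$, by (13) at $\theta_0$.

Integrate (14) over this interval with

$$u=\min(b\Delta,\ \theta-\theta_0),\qquad v=\min(b\Delta,\ 1-\varepsilon-\theta).$$

Each of $u$ and $v$ has integral $b^2(\Delta-\Delta^2/2)$. Using (6), we find

$$b\Theta\ge b^2\big[\sigma(2\Delta-\Delta^2)-(N-\sigma)\Delta^2\big]-o(\sigma\Delta)=b^2\sigma\Delta-o(\sigma\Delta).$$

This contradicts $\Theta=(1-\delta)\sigma\Delta$, and Theorem 1 is proved.

**6°.** Now consider a one-way process, stopped as in 4°. Let $h_{i,a}(\theta)$ be the probability that, from state $(i,a)$ and with $x_i$ at height $\theta$, the process is stopped before it steps to a later point or restarts. Then $\lambda\le h_{i,a}\le1$. The following lemma holds for any observation law.

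**Lemma 2.** *Let $\theta\in[0,1-\varepsilon]$ and $\Lambda\ge1$. For all but at most $4N\Lambda(\Theta+2)$ indices $i$, some $a$ satisfies $h_{i,a}(\theta+\varepsilon)\ge\Lambda h_{i,a}(\theta)$.*

*Proof.* A *run of type* $s$ begins with a draw from $\rho_s$ and lasts until the next restart or the stop. Let $k_{s,i}$ be the probability that it is stopped at $x_i$ when all heights equal $\theta$. Put

$$u_{s,i}=\lambda/4+\sum_{j<i}k_{s,j}.$$

Call $i$ exceptional if $k_{s,i}>u_{s,i}/\Lambda$ for some $s$. For fixed $s$, each such index multiplies $u_{s,i}$ by more than $1+1/\Lambda$, while $u_{s,i}$ stays between $\lambda/4$ and $1+\lambda/4$. There are $N+1$ types, so at most $(N+1)\cdot2\Lambda\ln(5/\lambda)\le4N\Lambda(\Theta+2)$ indices are exceptional.

Take any other $i$ and raise the height of $x_i$ alone to $\theta+\varepsilon$. This does not change the part of a run that precedes $x_i$. Let $k'_{s,i}$ be the new probability of stopping at $x_i$, and let $\pi_s$ be the mean number of runs of type $s$. Then

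$$\sum_s\pi_sk'_{s,i}\ge\tfrac34,\qquad\sum_s\pi_s\sum_{j<i}k_{s,j}\le\tfrac14,\qquad\sum_s\pi_s\le1/\lambda .$$

Hence $k'_{s,i}\ge u_{s,i}\ge\Lambda k_{s,i}$ for some $s$, and $k'_{s,i}>0$. The numbers $k'_{s,i}$ and $k_{s,i}$ are combinations of the $h_{i,a}(\theta+\varepsilon)$ and of the $h_{i,a}(\theta)$ with the same nonnegative coefficients, namely the entrance probabilities. The lemma follows. ∎

We prove the lower bound in Theorem 2. Suppose that $\ln(8T)\le\Delta\sigma$ along a sequence, with $\Delta$ fixed. Take $\Theta=\Delta\sigma$ and $\Lambda=K/(N\Theta L)$. Then $\sigma'=\varepsilon^{-1}\ln\Lambda\sim\sigma$, and for each $\theta$ only $o(K)$ indices are exceptional. So some index $i$ is exceptional only for a set of $\theta$ of measure $o(1)$.

Define $G$ as in 5°, from the matrix of steps that remain at $x_i$. For the nonexceptional $\theta$, Lemma 1 gives

$$G'(\theta)\le N-\sigma',\qquad\sigma'(v-\varepsilon)-B_G(\theta,v)\le\Theta\quad(v\ge0).$$

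Pass to a subsequence along which the exceptional sets have summable measures and $G'/\sigma$ converges to a nondecreasing function $g$ at its points of continuity. Then $0\le g\le\gamma-1$ on $(0,1)$. Taking the best $v\le1-\theta$, we get for almost every $\theta$

$$\int_\theta^1\big(1+g(\theta)-g(t)\big)_+\,dt\le\Delta. \tag{15}$$

Let $Z(x)$ be the length of the interval $\{t\in(0,1):g(t)\ge\gamma-1-x\}$. Then $Z(x)=0$ for $x<0$, and $Z(\gamma-1)=1$. In (15), let $\theta$ decrease to the left end of this interval, and replace $g(\theta)$ by its lower bound $\gamma-1-x$. The result is

$$Z(x)\le\Delta+\int_0^1Z(x-r)\,dr\qquad(x\ge0).$$

Iterating and comparing with (4) gives $Z\le\Delta U$. At $x=\gamma-1$ this says $\Delta\ge1/U(\gamma-1)$, as required.

**7°.** We construct a matching process. It recomputes a rough level before every trial, so that trials at different levels can share their states. The position in the list serves as a clock; that a clock strengthens finite memory is an observation of Cover <sup>(12)</sup>.

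Put $\Delta=1/U(\gamma-1)$ and fix a small $\omega>0$ with $1/\omega$ an integer. For $r\ge0$ let

$$\tau(r)=1-\Delta U(\gamma-1-r).$$

This function is nondecreasing, vanishes at 0, is continuous on $[0,\gamma-1]$, and equals 1 beyond that interval. By (4),

$$\int_r^{r+1}\tau(r')\,dr'-\tau(r)=\Delta\qquad(0\le r\le\gamma-1). \tag{16}$$

Let $\ell=\lceil\omega\sigma\rceil$. Sieve number $k$ is $S(\ell,\tau(k\omega))$ for $1\le k\le\lceil\gamma/\omega\rceil$, and sieve number 0 is $S(\ell,1)$. For $t\in[0,1]$, let $r(t)$ be the largest $r\le\gamma-1$ with $\tau(r)\le t$, and put $k(t)=\lceil(r(t)+1)/\omega\rceil$.

A *trial with parameter* $t$ applies the sieves $k(t),k(t)-1,\dots,0$ in turn, and succeeds if the point passes them all. Once the trial has begun, $t$ need not be remembered. The success probability $A_t(\theta)$ increases with $\theta$.

The number of sieves is bounded, so by (5) their probabilities may be replaced by exponentials at the cost of a factor $K^{o(1)}$. Sieve 0 has threshold 1, and at least $1/\omega$ of the other sieves used have threshold at least $t$. Hence, for $\theta+\varepsilon\le1$,

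$$\frac{A_t(\theta)}{A_t(\theta+\varepsilon)}\le
\begin{cases}K^{-\omega+o(1)}&\text{always},\\ K^{-1-\omega+o(1)}&\text{if }\theta+\varepsilon\le t.\end{cases} \tag{17}$$

By (16), $\omega\sum_{k=1}^{k(t)}(\tau(k\omega)-t)_+\le\Delta+2\omega$. Therefore

$$A_t(\theta)\ge e^{-\sigma(\Delta+O(\omega))}\qquad\text{if }t\le\theta+3\omega, \tag{18}$$

where the implied constant depends only on $\gamma$.

The process works in independent rounds. Put $\ell'=\lceil2L/\omega\rceil$.

1. Set $t=0$ and scan $x_1,\dots,x_K$. Apply $S(\ell',t)$ at each point. Whenever the point passes, replace $t$ by $\min(t+\omega,1)$.
2. Raise $t$ once more in the same way, restart at a uniformly random point, and perform the trial with parameter $t$.
3. On success, stay forever. On failure, restart with a new round.

This is a one-way process. The scan uses $O(L/\omega^2)=o(\sigma)$ states per point, so $N\le(\gamma+2\omega+o(1))\sigma$.

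Let $\theta^*$ be the greatest height. The scan has two properties.

First, with probability at least $1-1/K$, no sieve with threshold at least $\theta^*+\omega$ is passed. The final $t$ is then at most $\theta^*+3\omega$.

Second, suppose that $M=\lceil K^{\omega/2}\rceil$ points have height at least $\theta$. As long as $t\le\theta$, each of them passes with probability at least $1/(\ell'+1)$. At most $1/\omega$ increases are needed, and $M$ exceeds every fixed power of $\sigma$. So the final $t$ is at least $\min(\theta+\omega,1)$, except with probability $e^{-\sigma^2}$.

A given point of height $\theta$ is accepted in a round with probability $W(\theta)/K$, where $W(\theta)=\mathsf EA_t(\theta)$. By (18) and the first property, $W(\theta^*)\ge e^{-\sigma(\Delta+O(\omega))}$.

Consider the points of height at most $\theta^*-\varepsilon$. To those among the $M$ highest points of the list, apply the first line of (17). To the rest, apply its second line and the second property. The probability that one of these points is finally accepted is at most

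$$MK^{-\omega+o(1)}+K^{-\omega+o(1)}+Ke^{-\sigma^2}/W(\theta^*)=o(\varepsilon).$$

The mean time to acceptance is at most $K^{2+o(1)}/W(\theta^*)$. Markov's inequality gives (2) with $\ln T\le\sigma(\Delta+O(\omega))$. Now use a slightly smaller $\gamma$ and let $\omega\to0$. The continuity of $U$ on $[0,\infty)$ completes the proof of Theorem 2.

**8°.** We prove Theorem 3. Every transition or exit probability at height $\theta$ is the integral of a nonnegative function against $q(z\mid\theta)$. Unless it vanishes identically, its logarithm is $\beta$-Lipschitz and becomes convex after adding $\beta\theta^2/2$. These properties are preserved under sums, and the constants add under products.

Let $P_i$ be the matrix of steps remaining at $x_i$, and put

$$G_i=\ln\det(I-P_i)+\beta N\theta^2/2 .$$

The forest expansion shows that $G_i$ and all the functions $\ln h_{i,a}+G_i$ are convex on $[0,1]$. It also shows that $G_i'$ increases there by at most $3\beta N$, and that $\ln h_{i,a}$ is $2\beta N$-Lipschitz.

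Take $\Theta=\ln(8T)$, $\Lambda=\sqrt K$ and $\sigma'=\sigma/2$. If $N(\Theta+2)>\sqrt K/8$, the theorem follows from $\sqrt K\ge\varepsilon^{-2}K^{1/10}$.

Otherwise, for each $\theta$, the conclusion of Lemma 2 holds for at least half of the indices. In particular $\sigma'\le2\beta N$ and $\sigma'\varepsilon\le\Theta$. Put $v=4\Theta/\sigma'$. If $v>1/2$, then $N\Theta\ge\sigma'^2/(16\beta)$.

If $v\le1/2$, choose an index $i$ for which the conclusion of Lemma 2 holds on a subset of $[0,1/2]$ of measure at least $1/4$. On this subset, (8) gives

$$B_{G_i}(\theta,v)\ge\sigma'v-\sigma'\varepsilon-\Theta\ge2\Theta .$$

By (6), $\Theta/2\le3\beta Nv^2/2$, that is, $N\Theta\ge\sigma'^2/(48\beta)$. Theorem 3 is proved.

**9°.** The construction of 3° works for any $\mu$, including the uniform measure on $K$ points. So under (1) and (3), the order of the bound in Theorem 3 is attained all the way from minimal memory to polynomial time.

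The lower bounds concern only the two classes defined in 2°. They do not cover processes that store a second point and return to it, or that read an external clock. The guarantee (2) is uniform over the functionals, and the geometry of $H$ enters only through $L$.

The exact constants are proved only for the observations (1), and Theorem 3 excludes a fully observed Gaussian error. For restart processes with $N/\sigma$ between the integers $m$ and $m+1$, Theorem 1 determines $\ln T(N)$ only to within a factor $(m+1)/m$. The exact value there, and the exact constant for polynomial time, remain open.

### CITED LITERATURE

<sup>1</sup> E. M. Vaisbord, D. B. Yudin, Stochastic approximation for multiextremal problems in Hilbert space, *Dokl. Akad. Nauk SSSR* (1968).

<sup>2</sup> M. L. Tsetlin, *Avtomatika i Telemekhanika*, **22**, 1345 (1961).

<sup>3</sup> T. M. Cover, M. E. Hellman, *IEEE Trans. Inform. Theory*, **16**, 185 (1970).

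<sup>4</sup> F. T. Leighton, R. L. Rivest, *IEEE Trans. Inform. Theory*, **32**, 733 (1986).

<sup>5</sup> J. A. Owen, J. M. Horowitz, Size limits sensitivity in all kinetic schemes, arXiv:2112.07777.

<sup>6</sup> S. J. Herschkorn, E. Peköz, S. M. Ross, *Probab. Engrg. Inform. Sci.*, **10**, 21 (1996).

<sup>7</sup> D. Liau, E. Price, Z. Song, G. Yang, Stochastic multi-armed bandits in constant space, *Proc. AISTATS* (2018), arXiv:1712.09007.

<sup>8</sup> S. Assadi, C. Wang, Exploration with limited memory, *Proc. 52nd ACM STOC* (2020).

<sup>9</sup> T. Berg, O. Ordentlich, O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.

<sup>10</sup> S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, arXiv:1703.04143.

<sup>11</sup> S. Chaiken, *SIAM J. Algebraic Discrete Methods*, **3**, 319 (1982).

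<sup>12</sup> T. M. Cover, *Ann. Math. Statist.*, **40**, 828 (1969).
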